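# Conjugate Duality and the Complexity of Optimization over the Weakly Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a concave function over the weakly efficient set of $k$ nonnegative concave criteria on a compact convex set. A $\tau$-solution is a feasible point that reaches the optimal value and whose criteria cannot all be improved by more than the factor $\tau$. A square-root form of the conjugate duality relation yields a $\tau$-solution from $N_k(\tau)$ convex programs, where $N_k(\tau)$ is a spherical covering number. Every deterministic method that sees the feasible set only through convex subproblems needs at least half as many. For linear problems of input length $\ell$, we obtain a $2\sqrt k$-solution in polynomial time and, for fixed $0<\theta<1/2$, a $k^\theta$-solution in time $\exp(O(k^{1-2\theta}\log k))\,\ell^{O(1)}$. Our main result is that both exponents are optimal: finding a $k^{1/2-\varepsilon}$-solution is NP-hard for every fixed $0<\varepsilon<1/2$, and under the exponential time hypothesis the exponent $1-2\theta$ cannot be lowered.

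**Keywords** Conjugate duality · Vector-optimization · Weakly efficient set · Hardness of approximation · Bilinear programming

**Mathematics Subject Classification (2020)** 90C29 · 90C60 · 49N15 · 68Q17

## 1 Introduction

Optimization over the efficient set goes back to Philip [15] and Benson [3]; see the survey [24]. Its feasible region is nonconvex even when all data are linear. Thach, Konno and Yokota [20] approached the problem through the nonconvex duality of [19]. For homogeneous criteria $f_i$ depending on separate blocks $x^i$ of variables, Thach and Thang [21] and then Thang [22] obtained a symmetric duality. There a feasible point $x$ is weakly efficient exactly when

$$\sum_{i=1}^k f_i(x^i)f_i^*(p^i)=1 \tag{1}$$

for some dual feasible $p$, where $f_i^*$ is the quasiconjugate of $f_i$. In [22], this relation is used to convert optimization over the weakly efficient set into a monotonic optimization problem in the sense of Tuy [23].

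That conversion comes with no bound on the amount of computation. It leaves open how fast the problem can be solved by duality, and whether another approach could be faster.

We answer these questions for nonnegative concave criteria, when efficiency is required up to a factor $\tau>1$ and no loss is allowed in the objective. The square roots of the terms of (1) form a unit vector, and they are jointly concave in the primal and dual variables. A covering of the nonnegative part of the unit sphere by $N_k(\tau)$ caps therefore reduces the problem to $N_k(\tau)$ convex programs. Up to a factor of two, this is optimal among deterministic methods based on convex subproblems, for all $k\ge2$ and $\tau>1$.

Our main results concern explicitly given linear problems and arbitrary algorithms. Duality achieves $\tau=2\sqrt k$ in polynomial time, and we prove that $\tau=k^{1/2-\varepsilon}$ is NP-hard. For $\tau=k^\theta$ with $0<\theta<1/2$, duality takes time $\exp(k^{1-2\theta+o(1)})$ times a polynomial in the input length. We prove that the exponent $1-2\theta$ is optimal under the exponential time hypothesis (ETH) [9], by which 3-SAT with $n$ variables cannot be decided in time $2^{o(n)}$.

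For fixed $k$, the whole Pareto frontier can be approximated efficiently [14], and the exponent $(k-1)/2$ that appears below is classical in the approximation of convex bodies [7]. Hardness in low dimension is known for the related problems of bilevel programming [18] and norm maximization [11]. Our bound on the number of subproblems hides a cap in a ball, as do the oracle bounds in [6]. A square-root guarantee is known in two-stage robust optimization [4], which leads to similar bilinear problems, and polylogarithmic factors are possible for bilinear programs over two explicit packing polytopes [8].

For quadratic maximization over a polytope, the strongest earlier hardness results that we found exclude constant factors if $\mathrm P\ne\mathrm{NP}$ [5], and certain subpolynomial factors if NP has no quasipolynomial algorithms [2]. Our reduction gives a polynomial factor under $\mathrm P\ne\mathrm{NP}$, and it does not use the PCP theorem. It draws on locally consistent distributions [10, 17], polynomial hashing [1] and the soundness argument of the sum-check protocol [12]. Its repeated use of the same random bits is in the spirit of [13, 16].

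Section 2 introduces conjugate outcome sets and approximate efficiency. Section 3 gives the algorithm and the lower bound on the number of subproblems. Section 4 constructs the families of linear maps needed for the reductions, and Section 5 proves the main results.

## 2 Conjugate Outcome Sets and Approximate Efficiency

Throughout, $X$ is a compact convex subset of a Euclidean space, and $q,f_1,\dots,f_k$, $k\ge2$, are continuous concave functions on $X$. We assume that $f=(f_1,\dots,f_k)\ge0$ on $X$ and that $f(x^0)>0$ for some $x^0\in X$. Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$.

For $\tau\ge1$, a point $x\in X$ is *$\tau$-efficient* if no $y\in X$ satisfies $f(y)>\tau f(x)$. The 1-efficient points form the weakly efficient set $X_{WE}$. We study the problem

$$q^*=\max\{q(x): x\in X_{WE}\}. \tag{2}$$

A *$\tau$-solution* of (2) is a $\tau$-efficient point $x$ with $q(x)\ge q^*$. The problem is *linear* if $X$ is a polytope given by rational inequalities and $q,f_i$ are rational affine functions. Its input length is then denoted by $\ell$.

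A set in $\mathbb R^k_+$ is *normal* if, together with $u$, it contains every $u'$ with $0\le u'\le u$. Define the outcome set and its lower conjugate by

$$U=\{u\ge0: u\le f(x)\text{ for some }x\in X\},\qquad V=\{v\ge0: v^Tu\le1\ \ \forall u\in U\}.$$

Both are compact, convex and normal, with nonempty interior. By the separation theorem, $U$ is also the lower conjugate of $V$. Hence

$$\rho(x):=\max_{v\in V}v^Tf(x)=\min\{t\ge0: f(x)\in tU\}\le1 .$$

**Proposition 1** *A point $x\in X$ is $\tau$-efficient if and only if $\rho(x)\ge1/\tau$.*

*Proof* If $f(y)>\tau f(x)$, then $f(x)\le tf(y)$ for some $t<1/\tau$, so $\rho(x)<1/\tau$. Conversely, if $\rho(x)<1/\tau$, then $\tau f(x)\le tf(y)$ for some $y\in X$ and $0\le t<1$. Concavity gives $f(ty+(1-t)x^0)>\tau f(x)$. □

In particular, $X_{WE}=\{x\in X:\rho(x)=1\}$ is compact and the maximum in (2) is attained.

*Remark 1* In [22], $X$ is normal with nonempty interior, $P$ is its lower conjugate, and the criteria $f_i(x^i)$ are concave and positively homogeneous. With $f_i^*(p^i)=1/\sup\{f_i(x^i):(p^i)^Tx^i\le1,\ x^i\ge0\}$, we have

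$$V=\{v\ge0: v_i\le f_i^*(p^i),\ i=1,\dots,k,\text{ for some }p\in P\}.$$

One inclusion is weak duality. For the other, let $0\ne v\in V$ and separate $X$ from $\{x\ge0:\sum_i v_if_i(x^i)>1\}$. This gives $p\in P$ with $\sum_i v_if_i(x^i)\le p^Tx$ for all $x\ge0$, whence $v_i\le f_i^*(p^i)$. Thus the equation $\rho(x)=1$ is the duality relation (1).

All our hard instances have the following form. Let $U\subset\mathbb R^k_+$ be compact, convex and normal with nonempty interior, and let $S\subset U$ be nonempty, compact and convex. Put

$$X(U,S)=\{(u,t): 0\le t\le1,\ u\in(1-t)U+tS\},\qquad f(u,t)=u,\qquad q(u,t)=t .$$

The outcome set of this problem is $U$.

**Lemma 1** (a) *If $S$ contains a maximizer over $U$ of a linear function with positive coefficients, then $q^*=1$, and this value is attained at a Pareto efficient point.*

(b) *If $S\subset\kappa U$, then $\rho(u,t)\le1-t+\kappa t$. In particular, if $\kappa<1/\tau$, every $\tau$-efficient point has $t<1$.*

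*Proof* If $u$ is the maximizer in (a), then $(u,1)$ is feasible and Pareto efficient. In (b), $(1-t)U+tS\subset(1-t+\kappa t)U$. □

## 3 A Convex Form of the Duality Relation

Let $\Sigma=\{a\in\mathbb R^k_+:\|a\|=1\}$ and $\tau>1$. A finite set $\mathcal N\subset\Sigma$ is a *$\tau$-net* if for every $a\in\Sigma$ there is $b\in\mathcal N$ with $a^Tb\ge\tau^{-1/2}$. Let $N_k(\tau)$ be the least size of a $\tau$-net. For $b\in\Sigma$, consider

$$\max\Big\{q(x):\ x\in X,\ v\in V,\ \sum_{i=1}^k b_i\sqrt{f_i(x)v_i}\ge\tau^{-1/2}\Big\}. \tag{3}$$

This is a convex program, because the geometric mean is concave and nondecreasing.

**Theorem 1** *Let $\mathcal N$ be a $\tau$-net. At least one of the programs (3), $b\in\mathcal N$, is feasible, and the best of their solutions is a $\tau$-solution of (2).*

*Proof* If $(x,v)$ is feasible in (3), the Cauchy–Schwarz inequality gives $v^Tf(x)\ge1/\tau$. So $x$ is $\tau$-efficient. Now let $\bar x$ solve (2), and choose $\bar v\in V$ with $\bar v^Tf(\bar x)=1$. The vector with coordinates $\sqrt{f_i(\bar x)\bar v_i}$ belongs to $\Sigma$. Hence $(\bar x,\bar v)$ is feasible in (3) for some $b\in\mathcal N$. □

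To state a converse, suppose that an algorithm knows $f$ and $q$, but learns about $X$ and $V$ only through *convex subproblems*. In each of these it names a nonempty closed convex set $Y$ and a continuous concave function on $Y$. It receives an arbitrary maximizer on $Y\cap(X\times V)$, or the message that this set is empty. Subproblems may be chosen adaptively. The programs (3) are of this kind.

**Theorem 2** *A deterministic algorithm of this type that always finds a $\tau$-solution needs at least $N_k(\tau)/2$ subproblems in the worst case.*

*Proof* Suppose that $m<N_k(\tau)/2$ subproblems suffice. No $2m$ points form a $\tau$-net. By compactness of $\Sigma^{2m}$, there is $0<\omega<\tau^{-1/2}$ such that, for any $2m$ points of $\Sigma$, some $a\in\Sigma$ has inner product less than $\omega$ with all of them. By continuity we can take $a>0$.

Let $\mathbb B=\{u\ge0:\|u\|\le1\}$. Run the algorithm on $X_0=X(\mathbb B,\omega^2\mathbb B)$, for which $V=\mathbb B$. For each subproblem, record the answer $(u,t,v)$. If the subproblem is infeasible, record instead a point of $X_0\times\mathbb B$ nearest to $Y$. Choose $a>0$ as above for the directions of the nonzero recorded vectors $u$ and $v$.

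Let $U_a=\{u\in\mathbb B:a^Tu\le\omega\}$, let $V_a$ be its lower conjugate, and put $S_a=\omega^2V_a$. From $\omega\mathbb B\subset U_a\subset\mathbb B$ we get $\mathbb B\subset V_a\subset\omega^{-1}\mathbb B$, so $S_a\subset U_a$. Moreover, $\omega a$ belongs to $S_a$ and maximizes $a^Tu$ on $U_a$. Put $X_a=X(U_a,S_a)$.

If $b\in\Sigma$ and $a^Tb<\omega$, then $b\in U_a\cap V_a$. Hence $b$ maximizes $u\mapsto b^Tu$ on both sets. The ray through $b$ therefore meets $V_a$ in $[0,b]$, and meets $(1-t)U_a+tS_a$ in $[0,(1-t+t\omega^2)b]$, exactly as in the first instance. All these sets also contain $\omega^2\mathbb B$. Thus $X_a\times V_a$ and $X_0\times\mathbb B$ coincide near every recorded point.

A local solution of a convex program is global, and this applies also to minimizing the distance to $Y$. So all answers remain valid for $X_a$, and the algorithm returns the same point for both instances. By Lemma 1, this point has $t=1$ for $X_a$ and $t<1$ for $X_0$, a contradiction. □

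We next estimate the covering number.

**Proposition 2** *There are absolute constants $c,C>0$ such that:*

(i) $N_k(\sqrt k)\le k+1$;

(ii) $(4\varepsilon)^{-(k-1)/2}\le N_k(1+\varepsilon)\le(C/\varepsilon)^{(k-1)/2}$ *for* $0<\varepsilon\le1$;

(iii) $c\,k\tau^{-2}\ln\tau\le\ln N_k(\tau)\le C\,k\tau^{-2}\ln\tau$ *for* $2\le\tau\le\sqrt k$.

*Proof* (i) For $a\in\Sigma$ we have $\|a\|_\infty\|a\|_1\ge1$. Hence the coordinate vectors and $\mathbf 1/\sqrt k$ form a $\sqrt k$-net.

(ii) A maximal $\delta$-separated subset of $\Sigma$, with $\delta=\sqrt{\varepsilon/2}$, is a $(1+\varepsilon)$-net. Comparing volumes in the shell $1-\delta/2\le\|u\|\le1+\delta/2$ bounds its size by $2k(1+2/\delta)^{k-1}$. Conversely, the balls of radius $\sqrt\varepsilon$ around a $(1+\varepsilon)$-net cover $\Sigma$. Projecting onto $k-1$ coordinates and comparing volumes gives the lower bound.

(iii) For $\tau<16$, the upper bound follows from (ii). Let $\tau\ge16$ and $m=\lceil16k/\tau^2\rceil$. We claim that $\mathbf 1$ and the nonzero vectors $b\in\mathbb Z^k_+$ with $\|b\|_1\le2m$ form a $\tau$-net after normalization. There are at most $\binom{k+2m}{2m}$ of them, as required.

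Let $a\in\Sigma$. If $\|a\|_1\ge\sqrt{k/\tau}$, the vector $\mathbf 1$ serves. Otherwise, let $a'$ keep the $m$ largest coordinates of $a$ and be zero elsewhere. The other coordinates of $a$ are at most $\|a'\|/\sqrt m$, so

$$1\le\|a'\|^2+\|a'\|\sqrt{k/(m\tau)}\le\|a'\|\,(1+\sqrt\tau/4)\le\|a'\|\sqrt\tau/2 .$$

Put $b_i=\lceil\sqrt m\,a_i'/\|a'\|\rceil$. Then $\|b\|\le2\sqrt m$, $\|b\|_1\le2m$, and $a^Tb/\|b\|\ge\|a'\|/2\ge\tau^{-1/2}$.

For the lower bound, suppose first that $k<16\tau$. Then $k<256$, and it suffices to note that $N_k(\tau)\ge2$. Otherwise, put $j=\lfloor k/(16\tau)\rfloor$, $p=j/k$ and $H=\ln(1/p)$. For $y\ge0$,

$$\ln(1+p(e^y-1))\le2py+2y^2/H .$$

Indeed, the left side is at most $2py$ for $y\le1$, at most $\sqrt p\le1/H$ for $1\le y\le H/2$, and at most $y$ for $y\ge H/2$.

Let $J$ be a uniformly random $j$-subset of $\{1,\dots,k\}$, and let $b\in\Sigma$, $\lambda>0$. Since $\Pr(I\subset J)\le p^{|I|}$, expanding the product gives

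$$\mathbb E\prod_{i\in J}e^{\lambda b_i}\le\prod_{i=1}^k\big(1+p(e^{\lambda b_i}-1)\big)\le\exp\big(2p\lambda\sqrt k+2\lambda^2/H\big).$$

Here $2p\sqrt k\le\frac12\sqrt{j/\tau}$. With $\lambda=\frac H8\sqrt{j/\tau}$, Markov's inequality shows that $\sum_{i\in J}b_i\ge\sqrt{j/\tau}$ has probability at most $e^{-jH/(32\tau)}$. A net must serve the normalized indicator vector of every $J$, so $N_k(\tau)\ge e^{jH/(32\tau)}$. □

**Corollary 1** *For linear problems, a $2\sqrt k$-solution can be found in polynomial time. For fixed $0<\theta<1/2$, a $k^\theta$-solution can be found in time $\exp(O(k^{1-2\theta}\log k))\,\ell^{O(1)}$.*

*Proof* Scale the criteria so that $\max_Xf_i=1$. Then $U,V\subset[0,1]^k$. By linear programming duality, $V$ has a linear description of polynomial size with auxiliary variables. For a positive integer $K$, replace $\sqrt{\alpha\beta}$ in (3) by

$$\min\big\{\tfrac12(\lambda\alpha+\beta/\lambda):\ \lambda\text{ or }1/\lambda\text{ belongs to }\{1/K,2/K,\dots,1\}\big\}.$$

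On $[0,1]^2$ this lies between $\sqrt{\alpha\beta}$ and $\sqrt{\alpha\beta}+1/K$. To see the upper bound for $\beta\le\alpha\ne0$, take the first grid point at or above $\sqrt{\beta/\alpha}$.

Round each $b_i$ up and $\tau^{-1/2}$ down to rationals, with errors at most $1/K$. We obtain a linear relaxation of (3) whose feasible points violate the original constraint by $O(k/K)$. For $\tau\le k$ and fixed $\eta>0$, a suitable $K=O(k^2/\eta)$ thus yields a $(1+\eta)\tau$-solution.

Now use the explicit nets from the proofs of (i) and (iii), the latter with $\tau=k^\theta/2$. The finitely many $k$ with $k^\theta<32$ are handled by fixed nets and a sufficiently small $\eta$. □

## 4 Linear Tests with Local Certificates

We need families of linear maps that rarely annihilate a given nonzero vector, and for which a small linear program can verify this property. In this section, vectors and matrices are over $\mathbb F_2$, logarithms are binary, $[\cdot]$ is an indicator, and $\mathbb E_\sigma$ is the average over all *seeds* $\sigma\in\{0,1\}^s$.

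An inequality $\varphi\le\psi$ between real functions on $\mathbb F_2^n$ has *cost* $w$ if

$$\psi(z)-\varphi(z)=\sum_{W\in\mathcal W}g_W(Wz)\qquad\forall z\in\mathbb F_2^n,$$

where the functions $g_W$ are nonnegative and $\mathcal W$ is a list of at most $2^w$ matrices, each with at most $w$ rows. We call $\mathcal W$ a *certificate*. The following rules are immediate.

- (R1) A true inequality between functions of the same $w$ linear forms has cost $w$.
- (R2) Substituting $Mz$ for the variable, where $M$ is a matrix, preserves the cost.
- (R3) Multiplying by a nonnegative function of $w'$ linear forms adds at most $w'$ to the cost.
- (R4) A nonnegative combination of at most $2^{w'}$ inequalities of cost $w$ has cost $w+w'$.

A *test* of dimension $n$, seed length $s$, error $\varepsilon$ and cost $w$ is a family of linear maps $A_\sigma:\mathbb F_2^n\to\mathbb F_2^h$, $\sigma\in\{0,1\}^s$, with *output length* $h\le s$, such that for every coordinate $c$ the inequality

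$$[z_c=1]\ \mathbb E_\sigma[A_\sigma z=0]\le\varepsilon\,[z_c=1] \tag{4}$$

has cost $w$.

**Lemma 2** *For all $n$ and $s$, there is a test of dimension $n$, seed and output length $s$, error $n2^{-s}$ and cost $n$.*

*Proof* Identify the seeds with the field $\mathbb F_{2^s}$, and put $A_\sigma z=\sum_cz_c\sigma^{c-1}$. For $z\ne0$, this polynomial has fewer than $n$ roots. Apply (R1). □

Our aim is to reduce the cost to $O(\log n)$. We first allow a long output, provided that a nonzero coordinate of it can be found with few observations.

A *locator* of seed length $s$, error $\varepsilon$ and cost $w$ is a family of linear maps $O_\sigma:\mathbb F_2^n\to\mathbb F_2^{n'}$, $\sigma\in\{0,1\}^s$, with the following structure. For every $c$ and $\sigma$, the set $\{z:z_c=1\}$ is partitioned into at most $2^s$ *cells*, possibly empty, each defined by at most $s+1$ affine equations. Every cell is marked good or bad. On a good cell, a specified coordinate of $O_\sigma z$ is identically 1. Finally, for every $c$ the inequality

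$$\mathbb E_\sigma\sum_{\Lambda\text{ bad}}[z\in\Lambda]\le\varepsilon\,[z_c=1] \tag{5}$$

has cost $w$. Outputs of tests and locators will be padded with zeros when necessary.

The constants in the terms $O(s)$ of the next three lemmas are absolute. Their constructions are explicit: the new maps, cells and certificates are computed from the given ones in time $2^{O(s+w)}$ times a fixed polynomial in the dimensions. The functions $g_W$ never have to be computed.

**Lemma 3** *Let $A$ be a test of dimension $d$, seed length $s_1$, error $\varepsilon_1$ and cost $w$, and let $1\le m\le T$. There is a locator from dimension $d^m$ to dimension $\binom Tm s_1^m$ with seed length $s=Ts_1$, error $\binom Tm\varepsilon_1^{T-m}$ and cost $w+O(s)$.*

*Proof* Regard $z$ as a tensor in $(\mathbb F_2^d)^{\otimes m}$. For $\sigma=(\sigma_1,\dots,\sigma_T)$, put

$$O_\sigma z=\big((A_{\sigma_{i_1}}\otimes\cdots\otimes A_{\sigma_{i_m}})z\big)_{i_1<\dots<i_m}.$$

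Fix $c=(c_1,\dots,c_m)$ and suppose that $z_c=1$. We examine $\sigma_1,\sigma_2,\dots$ in turn, and each step either succeeds or fails. After $j$ successes, at steps $i_1<\dots<i_j$, we shall know indices $c_1',\dots,c_j'$ such that the tensor

$$(A_{\sigma_{i_1}}\otimes\cdots\otimes A_{\sigma_{i_j}}\otimes I\otimes\cdots\otimes I)z$$

has entry 1 at $(c_1',\dots,c_j',c_{j+1},\dots,c_m)$. Let $Mz\in\mathbb F_2^d$ be the fibre through this entry along axis $j+1$. Thus $(Mz)_{c_{j+1}}=1$.

At the next step $i$, observe $A_{\sigma_i}Mz$. If it is zero, the step fails. Otherwise the step succeeds, and $c'_{j+1}$ is the first nonzero coordinate of the observation. Stop after $m$ successes or $T$ steps. The cells are determined by the sequences of observations. A cell is good if there were $m$ successes, in which case we have located an entry 1 of $O_\sigma z$.

Fix $F\subset\{1,\dots,T\}$ with $|F|=T-m$. Let $\psi_i^F(z)$ be $[z_c=1]$ times the probability that all steps in $F\cap\{1,\dots,i\}$ are performed and fail. Then $\psi^F_0=[z_c=1]$, and $\psi_i^F=\psi_{i-1}^F$ for $i\notin F$.

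Let $i\in F$. Fix $\sigma_1,\dots,\sigma_{i-1}$ and a sequence of earlier observations in which all earlier steps of $F$ were performed and failed. Together with $z_c=1$, these observations define a set $\Lambda$ by at most $s+1$ equations. If the procedure has not stopped, then $M$ and $j$ are fixed on $\Lambda$. Applying (R2) and (R3) to (4), we get

$$[z\in\Lambda]\ \mathbb E_{\sigma_i}[A_{\sigma_i}Mz=0]\le\varepsilon_1[z\in\Lambda]$$

at cost $w+O(s)$. If the procedure has stopped, use $0\le\varepsilon_1[z\in\Lambda]$ instead. Summing over the observations and averaging over the earlier seeds gives $\psi_i^F\le\varepsilon_1\psi_{i-1}^F$. By (R4), the inequality $\psi_T^F\le\varepsilon_1^{T-m}[z_c=1]$ has cost $w+O(s)$.

On a bad cell, all steps of some $F$ fail. Hence $\sum_F\psi_T^F$ exceeds the left side of (5) by a nonnegative combination of at most $2^{2s}$ cell indicators. Summing over the $\binom Tm\le2^s$ sets $F$ proves (5) at the stated cost. □

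The next lemma shortens the output. The seeds already spent on earlier tests are used again as the seed of the next locator.

**Lemma 4** *Let $B$ be a test of dimension $n'$, seed length $s_2$, error $\delta$ and cost $w$. For $j=1,\dots,r$, let $O^j$ be a locator from dimension $n$ to dimension $n'$ with seed length $s_0+js_2$, error $K\delta^j$ and cost $w$. Then there is a test of dimension $n$, seed length $s=s_0+(r+1)s_2$, output length $rs_2$, error $(1+rK)\delta^r$ and cost $w+O(s)$.*

*Proof* Let $\sigma^j$ consist of the first $s_0+js_2$ bits of $\sigma$, and let $\nu^j$ consist of the next $s_2$ bits. Put

$$A_\sigma z=\big(B_{\nu^j}O^j_{\sigma^j}z\big)_{j=1,\dots,r}.$$

Let $\chi_j$ indicate that the first $j$ components vanish, with $\chi_0=1$. Fix $c$ and put $\psi_j=[z_c=1]\,\mathbb E_\sigma\chi_j$. Note that $\chi_{j-1}$ depends on the seed only through $\sigma^j$.

Fix $\sigma^j$ and a cell $\Lambda$ of $O^j$. If $\Lambda$ is good, take (4) for $B$ and the coordinate specified by $\Lambda$. Substitute $O^j_{\sigma^j}z$ and multiply by $[z\in\Lambda]\chi_{j-1}$, which is a function of at most $2s+1$ linear forms. This gives

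$$[z\in\Lambda]\ \mathbb E_{\nu^j}\chi_j\le\delta\,[z\in\Lambda]\chi_{j-1}$$

at cost $w+O(s)$. If $\Lambda$ is bad, then for each $\nu^j$ rule (R1) gives, at cost $O(s)$,

$$[z\in\Lambda]\chi_j\le\delta\,[z\in\Lambda]\chi_{j-1}+[z\in\Lambda].$$

Summing over the cells, averaging over the seeds and using (5), we obtain

$$\psi_j\le\delta\psi_{j-1}+K\delta^j[z_c=1].$$

Combining these inequalities with weights $\delta^{r-j}$ yields $\psi_r\le(1+rK)\delta^r[z_c=1]$. By (R4), its cost is $w+O(s)$. □

Say that a test has *type* $(D,s,\beta)$, where $D\le s$ and $\beta\le1$, if it has dimension $2^D$, seed length $s$ and error $2^{-\beta s}$.

**Lemma 5** *Let $A$ and $B$ be tests of cost $w$ and types $(D_1,s_1,\beta_1)$ and $(D_2,s_2,\beta_2)$, where $s_1$ divides $s_2$ and $\beta_2\le\beta_1$. Let $a\ge1$ and $R\ge a+2$ be integers, and put $m=as_2/s_1$. If*

$$m\log(3Rs_1)\le D_2, \tag{6}$$

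*then there is a test of type $\big(mD_1,\ Rs_2,\ \beta_2-(a+3)/R\big)$ and cost $w+O(Rs_2)$.*

*Proof* Put $r=R-a-1$ and $\delta=2^{-\beta_2s_2}$. For $j=1,\dots,r$, apply Lemma 3 to $A$ with $T=(a+j)s_2/s_1$. The resulting locator has seed length $(a+j)s_2$. Its output dimension is at most $(3Rs_1)^m\le2^{D_2}$, and its error is at most

$$\binom Tm2^{-\beta_1js_2}\le2^{D_2}\delta^j .$$

Apply Lemma 4 with $s_0=as_2$ and $K=2^{D_2}$. Condition (6) implies $R\le2^{D_2}$, so $1+rK\le2^{2s_2}$. The error is therefore at most $2^{-(\beta_2r-2)s_2}$, and $\beta_2r-2\ge\beta_2R-a-3$. □

**Theorem 3** *Fix an integer $C\ge16$. For all sufficiently large $n$, there is a test of type $(D,\ C^3D,\ 1-14/C)$ and cost $O_C(\log n)$, where $\log n\le D\le2\log n$. The test and its certificates can be computed in time polynomial in $n$.*

*Proof* Let $g=\lceil\log\log n\rceil$ and $a_0=\lceil\sqrt g\,\rceil$. Lemma 2 gives a test of type $(g,Cg,1-1/C)$ and cost $2^g\le2\log n$. Apply Lemma 5 to two copies of it, with $a=a_0$ and $R=Ca_0$. Condition (6) reads $a_0\log(3C^2a_0g)\le g$, which holds for large $n$. We obtain a test $A$ of type

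$$(D_1,s_1,\beta_1)=(a_0g,\ C^2a_0g,\ 1-5/C).$$

Let $i\ge0$ be the largest integer with $CD_1g^i\le\log n$, and put $R'=\lceil\log n/(D_1g^i)\rceil$. Then $C\le R'\le Cg$ and $i\le g/\log g$.

Keep $A$ fixed, start with $B=A$, and repeatedly replace $B$ by the result of Lemma 5 with $a=1$. Use $R=g$ in the first $i$ applications, then $R=R'$, and finally $R=C$. Each application turns seed length $s_2$ into seed length $Rs_2$ and produces $D=s_2/C^2$. Thus $D_2\ge s_2/(C^3g)$ at every stage, and (6) follows from

$$\log(3Cgs_1)\le s_1/(C^3g)=a_0/C,$$

which holds for large $n$.

The final test has $D=D_1g^iR'\in[\log n,2\log n]$ and seed length $C^3D$. For large $n$, its third parameter is at least

$$1-\frac5C-\frac{4i}g-\frac8C\ge1-\frac{14}C .$$

The seed lengths at least double at every stage, so the cost increments add up to $O(C^3\log n)$. There are at most $g+3$ applications of Lemma 5, and each takes time $n^{O_C(1)}$. □

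## 5 Optimization over the Weakly Efficient Set of a Linear Problem

We now turn a test into a polytope whose largest Euclidean norm reveals whether a formula is satisfiable.

**Proposition 3** *Let $\Phi$ be a 3-CNF formula with $n$ variables. Suppose that a test of dimension $n$, seed length $s$, output length $h$, error $\varepsilon$ and cost $w$ is given with its certificates. Let $1\le b\le n$, $M=2^s$ and $k=2^{s+h}$. In time $2^{O(w+b+s)}(n+|\Phi|)^{O(1)}$, one can construct a linear description, with auxiliary variables, of a possibly empty polytope*

$$Q\subset\{y\in[0,1]^k:\mathbf 1^Ty=M\}$$

*with the following properties. If $\Phi$ is satisfiable, then $Q$ contains a 0–1 vector. Otherwise, $\|y\|^2\le3\lceil n/b\rceil\varepsilon M$ for all $y\in Q$.*

*Proof* Split the variables into $\lceil n/b\rceil$ blocks of size at most $b$. For a block $I$ and $c\in I$, multiply (4) by the indicator that the coordinates of $I$ preceding $c$ vanish. Summing over $c\in I$ gives

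$$[z_I\ne0]\ \mathbb E_\sigma[A_\sigma z=0]\le\varepsilon\,[z_I\ne0] \tag{7}$$

at cost $w+O(b)$. Let $\mathcal W$ consist of the matrices in these certificates and of all maps $x\mapsto(A_\sigma x,x_I)$, where $I$ is a block or the set of variables of a clause.

Let $\mathcal F$ be the real span of the characters $x\mapsto(-1)^{\gamma^Tx}$, where $\gamma$ runs through the row spaces of the matrices in $\mathcal W$. It contains every function of $Wx$, for $W\in\mathcal W$. Distinct characters are linearly independent, so a linear functional $\mathcal L$ on $\mathcal F$ is specified by its values on them. Take these values as variables, and impose the constraints

$$\mathcal L(1)=1,\qquad \mathcal L([Wx=\alpha])\ge0,\qquad \mathcal L([x\text{ violates }\Gamma])=0$$

for all $W\in\mathcal W$, all $\alpha$, and all clauses $\Gamma$. For each $W$, the numbers $\mathcal L([Wx=\alpha])$ form a probability distribution, which we call the local distribution of $Wx$. In particular, all variables lie in $[-1,1]$. Let $Q$ consist of the resulting vectors

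$$y_{\sigma,\alpha}=\mathcal L([A_\sigma x=\alpha]),\qquad\sigma\in\{0,1\}^s,\ \alpha\in\mathbb F_2^h .$$

If $\Phi$ is satisfiable, evaluation at a satisfying assignment is a feasible functional and gives a 0–1 vector.

Suppose that $\Phi$ is unsatisfiable and $\mathcal L$ is feasible. Define a functional $\mathcal L_2$ on $\mathcal F$ by squaring the values of $\mathcal L$ on the characters. For $W\in\mathcal W$ and any function $g$,

$$\mathcal L_2(g(Wz))=\sum_{\alpha,\alpha'}g(\alpha+\alpha')\,\mathcal L([Wx=\alpha])\,\mathcal L([Wx=\alpha']), \tag{8}$$

as one checks when $g$ is a character. Thus $\mathcal L_2$ is nonnegative on every term of the representation that certifies (7). Since $\mathcal L_2([z_I\ne0])\le1$, we obtain, for every block $I$,

$$\mathbb E_\sigma\,\mathcal L_2\big([z_I\ne0][A_\sigma z=0]\big)\le\varepsilon. \tag{9}$$

Fix $(\sigma,\alpha)$ with $y_{\sigma,\alpha}>0$, and condition the local distributions of $(A_\sigma x,x_I)$ on $A_\sigma x=\alpha$. The conditional probability of $x_c=1$ is $\mathcal L([A_\sigma x=\alpha][x_c=1])/y_{\sigma,\alpha}$, whichever $I\ni c$ is used. Let $\bar x_c$ be a most probable value of $x_c$.

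The assignment $\bar x$ violates some clause, and violating this clause has conditional probability zero. So one of its at most three variables, say $x_c$, differs from $\bar x_c$ with a probability between $1/3$ and $1/2$. Two independent conditional samples of the block containing $c$ then differ with probability at least $4/9$. Multiplying by $y_{\sigma,\alpha}^2$, summing over $\alpha$ and using (8), we get

$$\frac49\sum_\alpha y_{\sigma,\alpha}^2\le\sum_{\text{blocks }I}\mathcal L_2\big([z_I\ne0][A_\sigma z=0]\big).$$

Sum over $\sigma$ and apply (9). □

**Proposition 4** *In the setting of Proposition 3, suppose that $\kappa:=3\lceil n/b\rceil\varepsilon+2^{-s}<1/\tau$. Within a time bound of the same form, one can either refute $\Phi$ or construct a linear problem (2) with $k$ criteria and $0\le q\le1$ such that, for every $\tau$-solution $x$, the formula $\Phi$ is satisfiable if and only if $q(x)=1$.*

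*Proof* If $Q$ is empty, which linear programming detects, then $\Phi$ is unsatisfiable. Otherwise put

$$U=\{u\ge0:\ (y+\mathbf 1/M)^Tu\le M+1\ \ \forall y\in Q\}.$$

This set is compact, convex and normal, with nonempty interior. It contains $Q$, because $y^Ty'\le M$ for $y,y'\in Q$. A 0–1 vector $y\in Q$ maximizes $(y+\mathbf 1/M)^Tu$ over $U$. If $\Phi$ is unsatisfiable, the Cauchy–Schwarz inequality gives $Q\subset\kappa U$. By Lemma 1, the instance $X(U,Q)$ has the required property.

It remains to describe this instance linearly. Write $Q=\{G\xi:E\xi\le d\}$, where $\xi$ is the bounded vector of variables in Proposition 3. One variable is fixed at 1, so $G\xi+\mathbf 1/M=G'\xi$ for a matrix $G'$. By linear programming duality, $X(U,Q)$ is the image of the polyhedron

$$u\ge0,\quad \pi\ge0,\quad 0\le t\le1,\quad E^T\pi=G'^Tu,\quad d^T\pi\le(1-t)(M+1),\quad E\xi\le td$$

under $f=u+G\xi$, $q=t$. Only $\pi$ can be unbounded. It can always be chosen as a basic optimal dual solution. So by Cramer's rule we may add upper bounds of polynomial bit length on $\pi$ without changing the image. □

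**Theorem 4** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to find a $k^{1/2-\varepsilon}$-solution of a linear problem (2).*

*Proof* Choose an integer $C\ge8/\varepsilon$. Given a 3-CNF formula with a sufficiently large number $n$ of variables, take the test of Theorem 3. Add dummy variables to reach $2^D\le n^2$ variables, and apply Proposition 4 with $b=1$. The construction takes polynomial time. With $s=C^3D$, we have $k\le2^{2s}$ and, for large $n$,

$$\kappa=3\cdot2^{s/C^3}\,2^{-(1-14/C)s}+2^{-s}<2^{-(1-15/C)s}\le k^{-(1/2-\varepsilon)}.$$

Hence a $k^{1/2-\varepsilon}$-solution decides satisfiability. □

**Theorem 5** *Let $0<\theta<1/2$ and $0<\gamma<1-2\theta$. Under ETH, no algorithm finds a $k^\theta$-solution of every linear problem (2) in time $\exp(O(k^{1-2\theta-\gamma}))\,\ell^{O(1)}$.*

*Proof* Put $\theta'=\theta+\gamma/4$, and for an integer $C\ge3$ put $r=\lceil C\theta'/(1-2\theta')\rceil$. As $C\to\infty$, the two fractions below tend to $\theta'$ and $1-2\theta'$. We can therefore fix $C$ so that

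$$\frac{r(C-2)-1}{C(C+2r+1)}>\theta,\qquad\frac{C}{C+2r+1}>1-2\theta-\gamma. \tag{10}$$

Consider a 3-CNF formula. Increasing the number of variables by at most a constant factor, we may assume that it is $n=2^{C^2g}$ with $g$ a large integer. Split the variables into $2^g$ blocks of size $b=n2^{-g}$. Let $B$ be the test of Lemma 2 with dimension $2^{2g}$ and seed length $s_2=Cg$. Its error is $\delta=2^{-(C-2)g}$, and its cost is $2^{2g}\le b$.

Put $s_0=C^2g$. For $j=1,\dots,r$, let $O^j_\sigma$ apply the test of Lemma 2, of dimension $b$ and seed length $s_0+js_2$, to every block with the same seed $\sigma$. The output dimension is $2^g(s_0+js_2)\le2^{2g}$ for large $g$.

For a coordinate $c$, partition $\{z:z_c=1\}$ according to the output on the block containing $c$. Mark as bad only the cell where this output is zero. This makes $O^j$ a locator of cost $b$ and error $b2^{-s_0-js_2}\le\delta^j$.

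Lemma 4, with $K=1$, now gives a test of cost $O(b)$ with

$$s=(C+r+1)Cg,\qquad h=rCg,\qquad\varepsilon=(r+1)2^{-r(C-2)g}.$$

Apply Proposition 4 with block size $b$. In time $2^{O(b)}=2^{o(n)}$, it refutes the formula or produces a linear problem with

$$k=2^{(C+2r+1)Cg},\qquad\kappa=O\big(2^{-(r(C-2)-1)g}\big).$$

By (10), $\kappa<k^{-\theta}$ for large $g$, and $k^{1-2\theta-\gamma}=o(n)$. The assumed algorithm would therefore decide 3-SAT in time $2^{o(n)}$. □

Theorems 4 and 5 are the main results of this paper. They show that access to the explicit constraints does not improve either exponent in Corollary 1, under the respective hypotheses. By Lemma 1(a), both theorems remain true when $q^*$ is defined over the Pareto efficient set instead of $X_{WE}$.

The same instances settle the case in which a constant fraction of the objective may also be lost.

**Corollary 2** *Fix rationals $\lambda,\mu\in(0,1]$, and consider linear problems (2) with $q\ge0$ on $X$. Finding $x\in X$ with $q(x)\ge\lambda q^*$ and $\rho(x)\ge\mu$ is possible in polynomial time if $\lambda+\mu\le1$, and is NP-hard if $\lambda+\mu>1$.*

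*Proof* Let $x'$ maximize $q$ on $X$, and let $x''$ maximize $f_1$. Then $x=\lambda x'+(1-\lambda)x''$ satisfies $q(x)\ge\lambda q^*$ and $\rho(x)\ge1-\lambda$.

Now let $\lambda+\mu>1$, and use the instances of Theorem 4. For a satisfiable formula, the required point has $q\ge\lambda$. For a large unsatisfiable formula, Lemma 1(b) shows that $q\ge\lambda$ implies $\rho\le1-\lambda+\kappa\lambda<\mu$. So the required point has $q<\lambda$. □

*Remark 2* In the proof of Theorem 4, the description of $Q$ has polynomial length and the gap in Proposition 3 is a positive power of $n$. Hence there is $c>0$ such that the maximum of a sum of squares of linear functions over a polytope is NP-hard to approximate within the factor $\ell^{\,c}$, where $\ell$ is the input length.

## 6 Conclusions

The duality relation of [21, 22] characterizes weak efficiency. For nonnegative concave criteria, its square-root form also gives an algorithm whose number of convex subproblems is optimal, among deterministic methods, up to a factor of two. For linear problems, this algorithm reaches the best exponent of approximation in polynomial time unless $\mathrm P=\mathrm{NP}$. Under ETH, it also has the best running-time exponent at every accuracy $k^\theta$, $0<\theta<1/2$.

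The instances of Theorem 4 have length polynomial in $k$, whereas those of Theorem 5 are much longer. We do not know whether the full trade-off already holds for instances of length polynomial in $k$.
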